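# Roughness of the Smoothest Density with Typical Moments

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let the first $n$ moments of a probability measure on $[0,1]$ be drawn uniformly from the moment space. We determine how smooth a density with these moments can be, up to factors $n^{o(1)}$ and with probability tending to one. For fixed $m\ge1$ the least value of $\int_0^1(f^{(m)})^2$ is $n^{4m+o(1)}$, and the infimum of the same integral over a fixed interior interval is $n^{3m+1/(2m+3)+o(1)}$. We also find the exponents for $L^p$ penalties, $1<p<\infty$. In the same sense the maximal entropy is $-(\frac14+o(1))\log n$, and the set of all measures with the given moments has Wasserstein diameter $n^{-(5/2-\sqrt2)+o(1)}$. This is smaller than the worst-case order $1/n$ by a power of $n$.

**KEYWORDS:** Moment Space, Sobolev Space, Random Moments, Maximum Entropy, Orthogonal Polynomials.

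## 1. INTRODUCTION

A probability measure $\mu$ on $[0,1]$ has moments
$$c_i=\int_0^1t^i\,d\mu(t),\qquad i=0,1,2,\dots$$
Write $\mathsf M_n$ for the convex body of all vectors $\mathbf c=(c_1,\dots,c_n)$, and $\mathcal R(\mathbf c)$ for the set of probability measures representing $\mathbf c$. The classical theory describes the discrete members of $\mathcal R(\mathbf c)$; see Kreĭn and Nudel'man (1977). Hong and Kim (1995) proved that if $\mathbf c$ is an interior point and $n\ge m-1$, then exactly one density with these moments minimizes $\int_0^1(f^{(m)})^2$. Hong (1996, 2001) bounded the index of its support and characterized it by optimal control. The existence of smooth representing densities in greater generality is treated by di Dio (2024). These results leave open how smooth the smoothest density actually is.

No finite bound holds on the whole interior of $\mathsf M_n$, since boundary points have only discrete representations. It is therefore natural to ask about a typical point. Chang, Kemperman and Studden (1993) put the uniform distribution on $\mathsf M_n$. They showed that any fixed number of moments converge to those of the arcsine law, with normal fluctuations. Large deviations and other distributions were studied by Gamboa and Lozada-Chang (2004), Dette and Nagel (2012) and Dette, Tomecki and Venker (2018). In the weak topology, then, every measure with typical moments is near the arcsine law.

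Our aim is to find how regular these measures can be and how far apart they can lie. The first question is the following.

**Problem (P).** For an integer $m\ge0$, $1<p<\infty$ and $\gamma\ge0$, find the size of the infimum $\mathcal J(\mathbf c)$ of
$$J(f)=\int_0^1|f^{(m)}(t)|^p\,\{t(1-t)\}^\gamma\,dt$$
over all densities $f\geq0$ with moments $\mathbf c$. For $m\ge1$, $f^{(m-1)}$ is required to be locally absolutely continuous on $(0,1)$.

The problem of Hong and Kim is the case $p=2$, $\gamma=0$. Put
$$r=(m+1)p,\qquad \kappa=\frac{r(r-1)}{2(r+1)}.$$
For $\mathbf c$ uniform on $\mathsf M_n$ and fixed $m,p,\gamma$, we prove in Theorem 2.1 that
$$\frac{\log\mathcal J(\mathbf c)}{\log n}\longrightarrow\max\{mp+\kappa,\ (2m+1)p-2-2\gamma\}$$
in probability. The first exponent comes from the interior and the second from the end points. For the same random $\mathbf c$, Theorem 3.1 shows that a single set of length $n^{-1/4+o(1)}$ carries most of the mass of every representing measure, and it gives the maximal entropy. Theorem 3.2 shows that $\mathcal R(\mathbf c)$ has Wasserstein diameter $n^{-(5/2-\sqrt2)+o(1)}$. We know of no earlier determination of these exponents.

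The mechanism is as follows. Every representing measure integrates the squared modulus of an orthonormal polynomial to one. When the degree is close to $n$, this function is large at most points and fluctuates by powers of $n$. Mass is therefore forced into narrow peaks, and $\kappa$ results from the best allocation of their widths. For the converse we must build a nonnegative density with such peaks and with exactly the given moments. Lemma 2.6, which is deterministic, reduces this to a Bernstein inequality.

Our estimates for random orthogonal polynomials use known methods: the Prüfer variables of Kiselev, Last and Simon (1998) and Killip and Stoiciu (2009), and the moment computations for multiplicative chaos used for circular ensembles by Chhaibi, Madaule and Najnudel (2018) and Lambert and Najnudel (2024). We prove the versions needed here.

## 2. ROUGHNESS OF THE MINIMIZER

### 2.1 Background Mathematics

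Put $t(x)=\sin^2(x/2)$ and $z=e^{ix}$ for $x\in\mathbb T=\mathbb R/2\pi\mathbb Z$. A measure $\mu$ on $[0,1]$ is the image of a unique even measure $\tilde\mu$ on $\mathbb T$. Let $\Pi_n$ be the complex polynomials in $z$ of degree at most $n$. We regard them as functions of $x$, and a prime means $d/dx$. For $\mathbf c$ interior to $\mathsf M_n$ and $q\in\Pi_n$, the norm
$$\|q\|_{\mathbf c}^2=\int|q|^2\,d\tilde\mu$$
does not depend on the choice of $\mu\in\mathcal R(\mathbf c)$. Let $\varphi_0,\dots,\varphi_n$ be the orthonormal polynomials, and let $\varphi_k^*=z^k\overline{\varphi_k}$ on $\mathbb T$.

**Proposition 2.1.** The interior of $\mathsf M_n$ is parametrized by $(\alpha_0,\dots,\alpha_{n-1})\in(-1,1)^n$, where
$$\binom{\varphi_{k+1}}{\varphi^*_{k+1}}=S_k\binom{\varphi_k}{\varphi_k^*},\qquad S_k=\frac1{\sqrt{1-\alpha_k^2}}\begin{pmatrix}z&-\alpha_k\\-\alpha_kz&1\end{pmatrix}.$$
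Moreover:

1. $|\varphi_k|^{-2}dx/2\pi$ has the same trigonometric moments as $\tilde\mu$ up to order $k$.
2. $z\varphi_k/\varphi_k^*=e^{i\omega_k}$, where $\omega_k'=|\varphi_k|^{-2}\sum_{i\le k}|\varphi_i|^2$.
3. For $\lambda=\pm1$, all zeros of $Q_{k,\lambda}=\varphi_k^*-\lambda z\varphi_k$ lie on the unit circle. There is $\mu_\lambda\in\mathcal R(\mathbf c)$ such that $\tilde\mu_\lambda$ is supported by the zeros of $Q_{n,\lambda}$.

**Proof.** See Simon (2005), Chapters 1 and 2. □

Note that $|\varphi_k|\le\max_\lambda|Q_{k,\lambda}|\le2|\varphi_k|$ on $\mathbb T$.

**Proposition 2.2.** If $\mathbf c$ is uniform on $\mathsf M_n$, the $\alpha_k$ are independent, with densities proportional to $(1-\alpha^2)^{n-k-1}$.

**Proof.** Up to sign, $\alpha_k=2p_{k+1}-1$, where the $p_k$ are the canonical moments. See Chang, Kemperman and Studden (1993) and Dette and Studden (1997). □

We identify a vector $(c_0,\dots,c_n)$ with a linear functional on trigonometric polynomials of degree at most $n$ which vanishes on the odd ones.

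**Proposition 2.3.** Such a functional is given by a nonnegative even measure if it is nonnegative on $|q|^2$ for all $q\in\Pi_n$.

**Proof.** See Kreĭn and Nudel'man (1977). □

**Proposition 2.4.** Let $q\in\Pi_d$, $d\geq1$, and $s,K>0$. If $|x'-x|\le10/d$, then
$$|q(x')|^s+|q'(x')/d|^s\le C_{s,K}\,d\int_{\mathbb T}\frac{|q(y)|^s\,dy}{(1+d|y-x|)^K}.\tag{2.1}$$
Hence, for arcs $I$ of length $h\le10/d$ with bounded overlap,
$$h\sum_I\sup_I\big(|q|^s+|q'/d|^s\big)\le C\int_{\mathbb T}|q|^s.\tag{2.2}$$

**Proof.** This is a form of Peetre's inequality (cf. Triebel (1983)). Let $D_d(y)=(2d+1)^{-1}\sum_{|j|\le d}e^{ijy}$. For a large integer $k$, the function $P(y)=q(y)D_d(y-x')^k$ has the same value and derivative as $q$ at $x'$. Apply Bernstein's inequality and Nikol'skiĭ's inequality $\sup|P|^s\le Cd\int|P|^s$. □

**Proposition 2.5.** Let $m\ge1$. Suppose $f\ge0$ on a compact interval $\Delta$, $f^{(m)}\in L^p(\Delta)$, $\int_\Delta f\le y$ and $F=\max_\Delta f$. There is $C=C(m,p)$ such that $F\ge Cy/|\Delta|$ implies
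$$\int_\Delta|f^{(m)}|^p\ge C^{-1}y^{1-mp}F^{r-1}.$$

**Proof.** On a subinterval of length $w$ containing a maximum point, Sobolev's inequality gives $F\le C_1(y/w+w^{m-1/p}\|f^{(m)}\|_{L^p(\Delta)})$. Take $w=2C_1y/F$. □

### 2.2 Size of the orthogonal polynomials

Unless stated otherwise, $\mathbf c$ is uniform on $\mathsf M_n$, $n$ is large, and $\varepsilon>0$ is small and fixed. Constants never depend on $n$, and a constant $C$ in an exponent does not depend on $\varepsilon$. "With high probability" (w.h.p.) means with probability tending to one. We write $X\prec Y$ if $X\le n^\eta Y$ w.h.p. for every $\eta>0$. By Markov's inequality, bounds $\mathbb EX\le CY$ on $O(\log^2n)$ nonnegative variables give $X\prec Y$ for all of them simultaneously. The average over an interval $I$ is denoted by $\langle\cdot\rangle_I$. Define
$$u_M=|\varphi_{n-M}|^2,\qquad \mathcal F_M=\sigma(\alpha_k:k<n-M),\qquad \zeta(s)=\tfrac12(s+s^2).$$

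**Lemma 2.1.** Fix $s\in\mathbb R$ and $\delta>0$. Let $M\le N\le n$, with $M$ larger than a constant depending on $s$.

1. For all $x$, $\ \mathbb E[(u_M/u_N)^s(x)\mid\mathcal F_N]\le C(N/M)^{\max(s,s^2)}$.
2. Let $d=1$ or $2$. Let $\rho$ be the least of the numbers $|\sin x_j|$, $j\le d$, and, if $d=2$, $|\sin\frac{x_1\pm x_2}2|$. If $M\rho\ge\delta$, then
$$\mathbb E\Big[\prod_{j\le d}(u_M/u_N)^s(x_j)\Bigm|\mathcal F_N\Big]=(N/M)^{d\zeta(s)}\exp O\big(M^{-1/2}+(M\rho)^{-1}\big).$$

**Proof.** Consider one step, with $\alpha=\alpha_{n-M}$ and $\omega=\omega_{n-M}(x)$. The recursion gives
$$\frac{u_{M-1}}{u_M}=\frac{|1-\alpha e^{i\omega}|^2}{1-\alpha^2},\qquad e^{i\omega_{n-M+1}}=e^{i(\omega+x)}\frac{1-\alpha e^{-i\omega}}{1-\alpha e^{i\omega}}.$$
We have $\mathbb E\alpha=0$, $\mathbb E\alpha^2=1/(2M+1)$ and $\mathbb E|\alpha|^3=O(M^{-3/2})$. The range $|\alpha|>1/2$ contributes an exponentially small amount to all expectations below. For $|\alpha|\le1/2$,
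$$\log(u_{M-1}/u_M)=-2\alpha\cos\omega+2\alpha^2\sin^2\omega+O(|\alpha|^3).$$
Let $\boldsymbol\omega=(\omega^{(j)})$ be the phases at $\mathbf x=(x_j)$, and let $X=\prod_j(u_{M-1}/u_M)^s(x_j)$. Then
$$\mathbb E[X\mid\mathcal F_M]=1+\frac{P(\boldsymbol\omega)}M+O(M^{-3/2}),\qquad P=s\sum_j\sin^2\omega^{(j)}+s^2\Big(\sum_j\cos\omega^{(j)}\Big)^2.$$
For $d=1$ we have $P\le\max(s,s^2)$, and iteration proves part 1.

The constant term of $P$ is $d\zeta(s)$. Its other frequencies are $2\omega^{(j)}$ and $\omega^{(1)}\pm\omega^{(2)}$. So there is a real trigonometric polynomial $V$, with these frequencies and with coefficients $O(1/\rho)$, such that
$$V(\boldsymbol\omega)-V(\boldsymbol\omega+\mathbf x)=P(\boldsymbol\omega)-d\zeta(s).$$
Put $V_M=V(\boldsymbol\omega)/M$. Then
$$V_{M-1}-V_M=\frac{d\zeta(s)-P(\boldsymbol\omega)}M+\frac{b\alpha+O(\alpha^2+1/M)}{M\rho},$$
with $b$ bounded and $\mathcal F_M$-measurable. Consequently
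$$\mathbb E[Xe^{V_{M-1}-V_M}\mid\mathcal F_M]=\exp\{d\zeta(s)/M+O(M^{-3/2}+M^{-2}\rho^{-1})\}.$$
Iterate, and use $V_M,V_N=O(1/(M\rho))$. □

**Lemma 2.2.** Fix $|s|<1$ and $\delta>0$, and let $M\leq n$ be sufficiently large.

1. $\mathbb E\int_{\mathbb T}u_M^s\le C(n/M)^{\zeta(s)}$.
2. If $I\subset(0,\pi)$ is an interval with $|I|\ge\delta/M$ and $\sin x\ge\delta|I|$ on $I$, then $\mathbb E\langle u_M^s\rangle_I^2\le C(n/M)^{2\zeta(s)}$.
3. If $I\subset(0,\pi)$ is a fixed compact interval and $M\to\infty$, then $(n/M)^{-\zeta(s)}\langle u_M^s\rangle_I\to1$ in probability.

**Proof.** For part 1, let $N=\min\{n,\max(M,\lceil1/|\sin x|\rceil)\}$. Use Lemma 2.1(2) from $n$ to $N$ and Lemma 2.1(1) from $N$ to $M$. This gives
$$\mathbb Eu_M^s(x)\le C(n/M)^{\zeta(s)}|\sin x|^{-|s^2-s|/2},$$
which is integrable.

For part 2, define $N$ in the same way with $|x-y|$ in place of $|\sin x|$. From $n$ to $N$ use the two-point estimate. From $N$ to $M$ use the Cauchy–Schwarz inequality and the one-point estimate with exponent $2s$. Since $\zeta(2s)-2\zeta(s)=s^2$,
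$$\mathbb E\,u_M^s(x)u_M^s(y)\le C(n/M)^{2\zeta(s)}\{1+(M|x-y|)^{-s^2}\},\qquad x,y\in I.$$
Integration proves part 2. In part 3 the first two moments tend to one, by this bound, Lemma 2.1(2) and dominated convergence. □

Let $T_{k,l}=S_{l-1}\cdots S_k$. As $|\det T_{k,l}|=1$, we have $\|T_{k,l}^{-1}\|=\|T_{k,l}\|$. The vector $T_{k,l}(1,\pm1)^T$ has two components of equal modulus. The first, $\varphi^\pm_{k,l}$, is the orthonormal polynomial of degree $l-k$ for the coefficients $\pm\alpha_k,\pm\alpha_{k+1},\dots$. Thus the Hilbert–Schmidt norm satisfies
$$\|T_{k,l}\|_{HS}^2=|\varphi^+_{k,l}|^2+|\varphi^-_{k,l}|^2.\tag{2.3}$$
By Proposition 2.2, each function $|\varphi^\pm_{n-N,n-M}|^2$ has the law of $u_M$ with $n$ replaced by $N$. Lemma 2.1(1) therefore gives
$$\mathbb E\|T_{n-N,n-M}(x)\|^{2s}\le C(N/M)^{s^2},\qquad s\ge1.\tag{2.4}$$

Let $\mathcal D$ consist of the scales $M_0=n$, $M_{i+1}=\lceil M_i/2\rceil$, ending with the first one that is at most $\log n$. Call this last scale $L$. The *block* of $M_i$ is the range of indices $[n-M_i,n-M_{i+1}]$, and the block of $L$ is $[n-L,n]$. Define
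$$\Lambda=\max\sup_x\|T_{k,l}(x)\|^2,$$
where $k$ is the first index of a block and $l$ is in that block. In particular,
$$\Lambda^{-1}\le|\varphi_l|^2\le\Lambda\qquad(l\le n/2).\tag{2.5}$$

**Lemma 2.3.** We have $\Lambda\prec1$. If $N=\lceil n^{1-\varepsilon^2}\rceil$, then w.h.p. $n^{-3\varepsilon}\le u_N\le n^{3\varepsilon}$ on $\mathbb T$.

**Proof.** By (2.4) and Nikol'skiĭ's inequality, $\mathbb E\sup_x\|T_{k,l}\|^{2s}\le C_sn$ within any block except the last. Sum over the $O(n)$ pairs $(k,l)$ and take $s$ large. In the last block use
$$\mathbb E\sum_{k\ge n-L}\log\|S_k\|=O(\sqrt L)=o(\log n),$$
noting that $\|S_k\|$ does not depend on $x$. Finally, $s=1/\varepsilon$ gives $\mathbb E\sup_x\|T_{0,n-N}\|^{2s}\le Cn^2$, which proves the second assertion. □

### 2.3 Construction of smooth densities

The next three lemmas hold for every interior point $\mathbf c$ and every $n\ge20$.

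**Lemma 2.4.** Let $\nu$ be a measure on $\mathbb T$ with $\int|q|^2d\nu\le2\|q\|_{\mathbf c}^2$ on $\Pi_n$. Then $\nu(I)\le C\Lambda(|I|+1/n)$ for every arc $I$. If $\mu\in\mathcal R(\mathbf c)$ and $|I|\ge C\Lambda/n$, then $\tilde\mu(I)\ge1/(C\Lambda n)$.

**Proof.** Let $D=D_{\lfloor n/10\rfloor}$. By (2.5) and Proposition 2.1(1), the moments up to order $n/2$ are those of a weight between $1/(2\pi\Lambda)$ and $\Lambda/2\pi$. Integrating translates of $D^2$ gives the first assertion.

The polynomial $D(y)^4(\cos y-\cos h)$ is at most $h^2\mathbf 1_{\{|y|<h\}}$. Any translate of it has $\tilde\mu$-integral at least $h^2/(C\Lambda n)-C\Lambda/n^3$. This gives the second assertion. □

**Lemma 2.5.** Every $q\in\Pi_n$ can be written as
$$q=\sum_{M\in\mathcal D}(A_M\varphi_{n-M}+B_M\varphi^*_{n-M}),$$
with $A_M,B_M\in\Pi_M$ and $\sum_M\int_{\mathbb T}(|A_M|^2+|B_M|^2)\le C\Lambda\|q\|_{\mathbf c}^2$.

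**Proof.** Write $q=\sum a_l\varphi_l$ and assign each $l$ to one block containing it. In a block starting at $k$,
$$\varphi_l=\tfrac12\varphi^+_{k,l}(\varphi_k+\varphi_k^*)+\tfrac12\varphi^-_{k,l}(\varphi_k-\varphi_k^*).$$
By Proposition 2.1(1), for each sign the $\varphi^\pm_{k,l}$ of this block are orthonormal for a weight which is at least $1/(2\pi\Lambda)$. Hence $\int|\sum_la_l\varphi^\pm_{k,l}|^2\le2\pi\Lambda\sum_l|a_l|^2$. □

For $j=1,\dots,n$ let $I_j=[\pi(j-1)/n,\pi j/n]$, let $I_j^+$ be its $1/n$-neighborhood, and put $j^*=\min(j,n+1-j)$.

**Lemma 2.6.** There is an absolute constant $\delta_0>0$ with the following property. Suppose $\ell_1,\dots,\ell_n\in(0,1]$ satisfy
$$\frac\Lambda n\sum_j\ell_j^2\sup_{I_j^+}|q'/n|^2\le\delta_0\|q\|_{\mathbf c}^2\qquad\text{for all }q\in\Pi_n.\tag{2.6}$$
Put $w_j=\ell_j(j^*-1+\ell_j)/n^2$. Then some density $f\in C^\infty[0,1]$ has exactly the moments $\mathbf c$ and satisfies
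$$J(f)\le C(\Lambda/n)^p\sum_j(j^*/n)^{2\gamma}w_j^{1-r}.\tag{2.7}$$

**Proof.** Let $\mathcal B$ be the bounded set of functionals $e$ such that $|e(|q|^2)|\le\frac12\|q\|_{\mathbf c}^2$ on $\Pi_n$. Fix $e\in\mathcal B$. By Proposition 2.3, $\mathbf c+e$ is represented by a nonnegative measure $\nu$ on $[0,1]$. Write $\nu=\sum\nu_j$ with $\nu_j$ supported in $t(I_j)$. By Lemma 2.4, each $\nu_j$ has mass at most $C\Lambda/n$.

Fix a smooth probability density $\chi$ supported in $(0,\delta_1)$. Move each point of $\nu_j$ by $w_jU$, where $U$ has density $\chi$, to the right if $j\le n/2$ and to the left otherwise. If $\delta_1$ is a small absolute constant, the angle $x$ changes by at most $\ell_j/n$. The resulting measure has a smooth density $g=\sum g_j$. Here $g_j$ is supported in $t(I_j^+)$ and
$$\|g_j^{(m)}\|_{L^p}\le C(\Lambda/n)w_j^{1/p-m-1}.$$
The supports have bounded overlap, so $g$ satisfies (2.7). Each derivative of $g$ is bounded independently of $e$.

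Apply (2.6) to $q(x)$ and to $\overline{q(-x)}$, which have the same norm. For small $\delta_0$, Minkowski's inequality gives
$$\big|\,\|q\|_{L^2(\tilde g)}-\|q\|_{L^2(\tilde\nu)}\big|\le\tfrac16\|q\|_{\mathbf c}.$$
Since $\|q\|^2_{L^2(\tilde\nu)}\le\frac32\|q\|^2_{\mathbf c}$, the squares differ by at most $\frac12\|q\|_{\mathbf c}^2$. Thus, if $[g]$ denotes the moment functional of $g$,
$$\mathbf c+e=[g]+e'\qquad\text{for some }e'\in\mathcal B.$$

We finish with the cancellation argument of Rådström (1952). Starting from $e_0=0$, choose successively $\mathbf c+e_{i-1}=[g^{\langle i\rangle}]+e_i$. The average $f_k$ of $g^{\langle1\rangle},\dots,g^{\langle k\rangle}$ satisfies $\mathbf c=[f_k]+e_k/k$, and it satisfies (2.7) by convexity. By the Arzelà–Ascoli theorem a subsequence converges in $C^\infty[0,1]$. Its limit is the required density. □

**Lemma 2.7.** $\mathcal J(\mathbf c)\prec n^{mp+\kappa}+n^{(2m+1)p-2-2\gamma}$.

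**Proof.** Put $\theta=(r-1)/(r+1)$, so that $\kappa=\zeta(\theta)(r+1)/2$. Let
$$\tau_{M,j}=\sup_{I_j^+}\big(|\varphi_{n-M}|^2+|\varphi_{n-M}'/n|^2\big).$$
We shall choose $v_j\in(0,1]$ such that
$$\max_{M\in\mathcal D}\ \max_G\ \frac Mn\sum_{j\in G}v_j\tau_{M,j}\prec1,\tag{2.8}$$
where $G$ ranges over runs of at most $n/M$ consecutive indices. Given (2.8), decompose $q$ by Lemma 2.5. For each $M$ group the indices into such runs, and apply (2.2) with $d=M$ to $A_M$ and $B_M$. We obtain, uniformly in $q$,
$$\frac1n\sum_jv_j\sup_{I_j^+}|q'/n|^2\prec\|q\|_{\mathbf c}^2.$$
So w.h.p. $\ell_j=(n^{-\varepsilon}v_j)^{1/2}$ satisfies (2.6).

*Choice of the widths.* The two halves of the interval are treated alike, so consider $j\le(n+1)/2$. Divide these indices into shells $\mathcal S_R=\{R/2<j\le R\}$, where $R=2^{-i}(n+1)\geq1$. There are $O(\log n)$ shells, so it suffices to check (2.8) shell by shell.

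If $R\le n^\varepsilon$, put $v_j=n^{-\varepsilon}$. This is admissible because $\mathbb E\tau_{M,j}\le Cn/M$, by (2.1) and Lemma 2.1(1).

Now let $R>n^\varepsilon$. For each $M\in\mathcal D$ with $M\ge n/R$, partition $\mathcal S_R$ into runs $G$ of size comparable to $n/M$. Define
$$Y_G=\frac1{|G|}\sum_{j\in G}\tau_{M,j}^\theta,\qquad v_{M,j}=\frac{\tau_{M,j}^{\theta-1}}{Y_G}\quad(j\in G),\qquad v_j=\min\Big(1,\min_{M\ge n/R}v_{M,j}\Big).$$
Then $\sum_Gv_j\tau_{M,j}\le|G|$, which gives (2.8) at these scales.

If there is a scale $M<n/R$, let $N$ be the least scale with $N\ge n/R$. Then $N\le2n/R$, and the $v_j$ of this shell are $\mathcal F_N$-measurable. The matrix $T_{n-N,n-M}$ is independent of $\mathcal F_N$. Applying (2.1) and (2.4) to its entries gives $\mathbb E[\tau_{M,j}\mid\mathcal F_N]\le C(N/M)\tau_{N,j}$. Hence
$$\mathbb E\,\frac Mn\sum_{j\in\mathcal S_R}v_j\tau_{M,j}\le CNR/n\le C,$$
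and (2.8) is proved.

*The cost.* Let $R>n^\varepsilon$ and $k=n/M\le R$. We claim that $\mathbb EY_G^2\le Ck^{2\zeta(\theta)}$. With $I_G=\bigcup_{j\in G}I_j$, inequality (2.1) gives, for any $K$,
$$Y_G\le CM\int_{\mathbb T}u_M^\theta(y)\{1+n\operatorname{dist}(y,I_G)\}^{-K}dy.$$
Split the region within distance $R/(4n)$ of $I_G$ into intervals of length comparable to $1/M$. There we apply Lemma 2.2(2) and Minkowski's inequality. Outside this region the kernel is $O(n^{-\varepsilon K})$ while $\mathbb Eu_M^{2\theta}\le Cn^4$, so the contribution is negligible for large $K$. This proves the claim.

There are $O(R/k)$ runs, so $\sum_GY_G^2\prec(R/k)k^{2\zeta(\theta)}$. Using Hölder's inequality if $r\le3$, and monotonicity of $\ell^p$ norms if $r>3$, we get
$$\sum_{j\in\mathcal S_R}v_{M,j}^{-(r-1)/2}=\sum_G|G|\,Y_G^{(r+1)/2}\prec R\,k^\kappa(R/k)^{\max(0,r-3)/4}\le R^{1+\kappa}.$$
The last step holds because $(r-3)/4\le\kappa$. Sum over $M$ and substitute into (2.7). W.h.p.
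$$\mathcal J(\mathbf c)\le n^{C\varepsilon-p}\sum_R(R/n)^{2\gamma}(n^2/R)^{r-1}R^{1+\kappa}.$$
The summand is monotone in $R$. Its values at $R=n$ and $R=1$ give the two stated exponents. □

### 2.4 The lower bound and the order of the minimum

Partition $[0,\pi]$ into equal *cells* $\Gamma$ of length $h\asymp n^{-1+\varepsilon^2/2}$.

**Lemma 2.8.** Fix $0<s<1$ and a compact interval $I\subset(0,\pi)$. There are numbers $a_\Gamma>0$ and a class of *good* cells such that w.h.p. the following hold.

1. For every good cell and every $y>0$,
$$|\{x\in\Gamma:u_L(x)\le y\}|\le n^{10\varepsilon-1}(y/a_\Gamma)^{1/2}.$$
2. $h\sum_{\Gamma\subset I,\ \Gamma\text{ good}}a_\Gamma^s\ge n^{\zeta(s)-\varepsilon}$.
3. All but a fraction $n^{-\varepsilon^4/9}$ of the cells are good and have $a_\Gamma\ge n^{1/2-\varepsilon}$.

**Proof.** Let $N=\lceil n^{1-\varepsilon^2}\rceil$, $k=n-N$ and $l=n-L$. Define $A_\lambda,B_\lambda\in\Pi_N$ by $(-zB_\lambda,A_\lambda)=(-\lambda z,1)T_{k,l}$. Then
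$$Q_{l,\lambda}=A_\lambda\varphi_k^*-zB_\lambda\varphi_k.$$
Multiplying a row $(-zB,A)$ by $S_i$ replaces the ratio $b=B/A$ by $(\alpha_i+zb)/(1+\alpha_izb)$. So $B_\lambda/A_\lambda$ is a finite Blaschke product. On $\mathbb T$ it has modulus one and nondecreasing argument. Writing $u^\pm=|\varphi^\pm_{k,l}|^2$, we obtain from (2.3)
$$|A_1|^2+|A_{-1}|^2=u^++u^-.\tag{2.9}$$
Define
$$a_\Gamma=\max_\lambda\sup_\Gamma|A_\lambda|^2,\qquad b_\Gamma=h^2\max_\lambda\sup_\Gamma(|A_\lambda'|+|B_\lambda'|)^2,$$
and call $\Gamma$ good if $b_\Gamma\le a_\Gamma/4$.

On a good cell take the $\lambda$ that attains $a_\Gamma$. Then $|A_\lambda|^2\ge a_\Gamma/4$ on $\Gamma$, and $\arg(B_\lambda/A_\lambda)$ increases there by at most one. Moreover
$$|Q_{l,\lambda}|=|A_\lambda|\,|\varphi_k|\,|1-e^{i\Theta}|,\qquad\Theta=\omega_k+\arg(B_\lambda/A_\lambda).$$
Proposition 2.1(2), (2.5) and Lemma 2.3 give $\omega_k'\ge n^{1-4\varepsilon}$. Bernstein's inequality and Lemma 2.3 give $\omega_k'\le3n^{1+3\varepsilon}$. So $\Theta'\ge n^{1-4\varepsilon}$, and $\Theta$ increases by at most $n^{4\varepsilon}$ on $\Gamma$. It follows that
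$$|\{x\in\Gamma:|1-e^{i\Theta}|\le\delta\}|\le Cn^{8\varepsilon-1}\delta\qquad(\delta>0).$$
Since $|Q_{l,\lambda}|^2\le4u_L$ and $|\varphi_k|^2\ge n^{-3\varepsilon}$, part 1 follows.

Lemma 2.2 applies to $u^\pm$ with $N$ in place of $n$. By (2.2) and (2.9), for every fixed $0<s<1$,
$$\mathbb E\,h\sum_\Gamma b_\Gamma^s\le C(hN)^{2s}(N/L)^{\zeta(s)}\le Cn^{-s\varepsilon^2}(N/L)^{\zeta(s)}.\tag{2.10}$$
On the other hand $a_\Gamma\ge\frac12\sup_\Gamma u^+$. Lemma 2.2(3) therefore gives $h\sum_{\Gamma\subset I}a_\Gamma^s\ge C^{-1}(N/L)^{\zeta(s)}$ w.h.p. By (2.10), the cells that are not good contribute a negligible part of this sum. This proves part 2.

For part 3, put $y=(N/L)^{1/2}n^{-\varepsilon^2/2}$ and use the exponent $s=\varepsilon^2/2$. Apply Lemma 2.2(1) with exponent $-s$ to the cells with $a_\Gamma<y$, and (2.10) to the cells with $b_\Gamma>y/4$. The expected fraction of each kind is at most
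$$Cn^{-s\varepsilon^2/2}(N/L)^{s^2/2}\le Cn^{-\varepsilon^4/8}.$$
All remaining cells have the required properties. □

**Lemma 2.9.** Fix $0<t_1<t_2<1$. W.h.p. every density admissible in Problem (P) satisfies
$$\int_{t_1}^{t_2}|f^{(m)}|^p\ge n^{mp+\kappa-C\varepsilon},\qquad J(f)\ge n^{(2m+1)p-2-2\gamma-C\varepsilon}.$$

**Proof.** In each case we may assume that the left side is finite. Let $t(I)=[t_1,t_2]$. All sums below are over good cells in $I$. By Lemmas 2.3 and 2.4, each $t(\Gamma)$ has $f$-mass between $n^{-1-\varepsilon}$ and $n^{-1+\varepsilon}$. Define $H_\Gamma$ by $H_\Gamma^{p-1}=n\int_{t(\Gamma)}f^p$. Hölder's inequality gives
$$\int_Ef\le n^{-1}(n|E|H_\Gamma)^{1-1/p}\qquad(E\subset t(\Gamma)).$$
By Lemma 2.8(1), at least half of the mass of $t(\Gamma)$ therefore lies where $u_L>n^{-C\varepsilon}a_\Gamma H_\Gamma^{-2}$. Since $\|\varphi_{n-L}\|_{\mathbf c}=1$,
$$\frac1n\sum a_\Gamma H_\Gamma^{-2}\le n^{C\varepsilon}.$$
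With $\theta=(r-1)/(r+1)$, Hölder's inequality also gives
$$\frac1n\sum a_\Gamma^\theta\le\Big(\frac1n\sum a_\Gamma H_\Gamma^{-2}\Big)^\theta\Big(\frac1n\sum H_\Gamma^{r-1}\Big)^{1-\theta}.$$
Lemma 2.8(2) with $s=\theta$ now yields
$$\frac1n\sum H_\Gamma^{r-1}\ge n^{\kappa-C\varepsilon}.\tag{2.11}$$
For $m=0$ this is the first assertion.

For $m\ge1$, note that $\max_{t(\Gamma)}f\ge n^{-\varepsilon/(p-1)}H_\Gamma$. If $H_\Gamma\ge n^{C'\varepsilon}$ with $C'$ large, Proposition 2.5 gives
$$\int_{t(\Gamma)}|f^{(m)}|^p\ge n^{mp-1-C\varepsilon}H_\Gamma^{r-1}.$$
The other cells are negligible in (2.11), because $\kappa>0$. Summation proves the first assertion.

For the second, put $x_0=n^{\varepsilon-1}$. The interval $t([x_0,2x_0])$ has length of order $n^{2\varepsilon-2}$ and mass at least $n^{-1-\varepsilon}$. For $m=0$ apply Hölder's inequality on it. For $m\ge1$ use $\Delta=t([x_0,n^{5\varepsilon-1}])$. This interval has length of order $n^{10\varepsilon-2}$ and mass at most $n^{6\varepsilon-1}$, and $\max_\Delta f\ge C^{-1}n^{1-3\varepsilon}$. So Proposition 2.5 applies. In both cases the unweighted integral is at least $n^{(2m+1)p-2-C\varepsilon}$, and the weight is at least $n^{-2\gamma}$. □

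We can now answer Problem (P).

**Theorem 2.1. (Roughness of the smoothest density)** Fix an integer $m\ge0$, $1<p<\infty$, $\gamma\ge0$ and $0<t_1<t_2<1$. Let $\mathbf c$ be uniform on $\mathsf M_n$. Then, in probability as $n\to\infty$,
$$\frac{\log\mathcal J(\mathbf c)}{\log n}\to\max\{mp+\kappa,\ (2m+1)p-2-2\gamma\}$$
and
$$\frac1{\log n}\log\inf_f\int_{t_1}^{t_2}|f^{(m)}|^p\to mp+\kappa,$$
where the infimum is over the densities admissible in Problem (P).

**Proof.** Lemma 2.9 gives the lower bounds, since the weight is bounded below on $[t_1,t_2]$. Lemma 2.7 gives the first upper bound. Applied with a sufficiently large $\gamma$, it gives the second. □

**Remark.** For $p=2$ we have $mp+\kappa=3m+1/(2m+3)$. Thus for $m\geq1$ the minimizer of Hong and Kim has total roughness $n^{4m+o(1)}$, and roughness at least $n^{3m+1/(2m+3)-o(1)}$ on each fixed interior interval. We do not claim that this particular density attains the interior bound.

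## 3. ENTROPY AND DIAMETER OF THE SET OF REPRESENTING MEASURES

### 3.1 Concentration and entropy

**Theorem 3.1.** Let $\mathbf c$ be uniform on $\mathsf M_n$ and fix $0<\eta<1/4$. W.h.p. there is a set $E\subset[0,1]$ with $|E|\le n^{-1/4+\eta}$ such that $\mu(E)\ge1-\eta$ for all $\mu\in\mathcal R(\mathbf c)$, and no set with $|E|\le n^{-1/4-\eta}$ has this property. Moreover,
$$\frac1{\log n}\sup_f\Big(-\int_0^1f\log f\Big)\to-\frac14$$
in probability, where the supremum is over densities with moments $\mathbf c$.

**Proof.** Intersect $\{u_L\le n^\varepsilon\}$ with the good cells having $a_\Gamma\ge n^{1/2-\varepsilon}$, and let $E$ be the image of this set under $t$. By Lemma 2.8(1), $|E|\le n^{-1/4+11\varepsilon}$. Markov's inequality, Lemma 2.4 and Lemma 2.8(3) give, for every $\mu\in\mathcal R(\mathbf c)$,
$$1-\mu(E)\le n^{-\varepsilon}+C\Lambda n^{-\varepsilon^4/9}.$$
This proves the existence of $E$. Jensen's inequality on $E$ and on its complement gives, for every representing density,
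$$\int f\log f\ge\Big(\int_Ef\Big)\log\frac1{|E|}-\log2\ge\big(\tfrac14-11\varepsilon-o(1)\big)\log n.$$

Conversely, fix $p\in(1,2)$. Theorem 2.1 with $m=\gamma=0$ provides a representing density with
$$H:=\Big(\int f^p\Big)^{1/(p-1)}\prec n^{p/(2(p+1))}.$$
For this density $\int f\log f\le\log H$, and $\int_Ef\le(|E|H)^{1-1/p}$ for every set $E$. Take $p$ close to one. □

### 3.2 The diameter

Let
$$W(\mu,\nu)=\int_0^1|\mu([0,t])-\nu([0,t])|\,dt$$
be the Wasserstein distance, and let $\operatorname{diam}(\mathbf c)$ be the diameter of $\mathcal R(\mathbf c)$. Its maximum over $\mathsf M_n$ is of order $1/n$ (cf. Kong and Valiant (2017)). Put
$$s_0=\sqrt2-1,\qquad\beta=\tfrac32-\sqrt2.$$
Then
$$\zeta'(-s_0)=\beta,\qquad\zeta(-s_0)=-\beta(1+s_0).\tag{3.1}$$

**Lemma 3.1.** $\operatorname{diam}(\mathbf c)\prec n^{-1-\beta}$.

**Proof.** For $\mu,\nu\in\mathcal R(\mathbf c)$, let $\sigma=\tilde\mu-\tilde\nu$ and let $\Phi$ be its odd periodic primitive. Then $W(\mu,\nu)\le\int_{\mathbb T}|\Phi|$. The Fourier coefficients of $\Phi$ vanish up to order $n$, so $\Phi*D_{\lfloor n/10\rfloor}^4=0$. By Lemma 2.4, $|\Phi(x)-\Phi(x-y)|\le C\Lambda(|y|+1/n)$. Hence
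$$\|\Phi\|_\infty\le C\Lambda/n.\tag{3.2}$$

For $|\xi|<1$ let $G(\xi)=\int(e^{iy}-\xi)^{-1}d\sigma(y)$. Abel summation of the Fourier series gives $|\Phi(x)|\le\int_0^1|G(\varrho e^{ix})|\,d\varrho$ almost everywhere. Also $|G(\xi)|\le2|\xi|^n/(1-|\xi|)$. So, with $\delta=(\log n)^2/n$,
$$|\Phi|\le\Psi+n^{-2},\qquad\Psi(x)=\int_{1-\delta}^1|G(\varrho e^{ix})|\,d\varrho.$$

Let $Q=Q_{n-L,\lambda}$, which has degree $d\le n$, and let $P(\xi)=\xi^{-d}Q(\xi)^2$. The measure $\sigma$ annihilates $(P(e^{iy})-P(\xi))/(e^{iy}-\xi)$. Therefore
$$P(\xi)G(\xi)=\int\frac{P(e^{iy})}{e^{iy}-\xi}\,d\sigma(y).$$
Every zero $w$ of $Q$ has modulus one, so $|\varrho e^{ix}-w|^2/\varrho\ge|e^{ix}-w|^2$. Thus $|P(\varrho e^{ix})|\ge|Q(e^{ix})|^2$. Since $\int|Q|^2d|\sigma|\le8$, integration gives
$$\int_{\mathbb T}\Psi|Q|^2\le C\int_{1-\delta}^1\log\frac1{1-\varrho}\,d\varrho\le\frac{C\log^3n}n.$$
Using both values of $\lambda$, we obtain the same bound for $\int\Psi u_L$. With (3.2) this yields
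$$W(\mu,\nu)\le\frac{C\Lambda}n\,|\{u_L\le n^\beta\}|+\frac{C\log^3n}{n^{1+\beta}}.$$
By Lemma 2.2(1) and (3.1), $|\{u_L\le n^\beta\}|\prec n^{s_0\beta+\zeta(-s_0)}=n^{-\beta}$. □

**Lemma 3.2.** W.h.p. there are a set $E\subset I=[\pi/3,2\pi/3]$ and a measure $\mu\in\mathcal R(\mathbf c)$ such that $|E|\ge n^{-\beta-\varepsilon}$, $\ \tilde\mu\ge n^{-4\varepsilon}\mathbf 1_E\,dx$, and
$$n^{-\varepsilon}\le(n/M)^{-\beta}u_M(x)\le n^\varepsilon\qquad(x\in E,\ M\in\mathcal D).\tag{3.3}$$

**Proof.** Put $Z_M=(n/M)^{-\zeta(-s_0)}u_M^{-s_0}$. For each $M\in\mathcal D$ divide $I$ into $M$ equal intervals $I'$. Let $E$ consist of the points $x\in I$ such that, for every $M\in\mathcal D$, (3.3) holds and the interval $I'$ containing $x$ has $\langle Z_M\rangle_{I'}\le n^\varepsilon$.

We estimate the expected integral of $Z_L$ over the points excluded at scale $M$. Both conditions are $\mathcal F_M$-measurable, and Lemma 2.1(2) gives $\mathbb E[Z_L\mid\mathcal F_M]\le CZ_M$. So we may integrate $Z_M$ instead. By the same lemma and (3.1),
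$$\mathbb E\big[Z_M\{(n/M)^{-\beta}u_M\}^{\pm\varepsilon}\big]\le Cn^{\varepsilon^2/2}.$$
Hence failure of (3.3) contributes at most $Cn^{-\varepsilon^2/2}$. By Lemma 2.2(2), failure of the second condition contributes at most $Cn^{-\varepsilon}$. Lemma 2.2(3) now shows that $\int_EZ_L\ge1/2$ w.h.p. On $E$ we have $Z_L\le n^{\beta+s_0\varepsilon}$, so $|E|\ge n^{-\beta-\varepsilon}$.

If an interval $I'$ of scale $M$ meets $E$, then (3.1) gives
$$\langle\mathbf 1_Eu_M\rangle_{I'}\le\{n^\varepsilon(n/M)^\beta\}^{1+s_0}\langle u_M^{-s_0}\rangle_{I'}\le n^{3\varepsilon}.$$
By Lemma 2.5, (2.2) and the symmetry $x\mapsto-x$, w.h.p.
$$\int_{E\cup(-E)}|q|^2\le n^{4\varepsilon}\|q\|_{\mathbf c}^2\qquad(q\in\Pi_n).$$
Now apply Proposition 2.3 to $\mathbf c$ minus the moments of $n^{-4\varepsilon}\mathbf 1_{E\cup(-E)}\,dx$. □

**Theorem 3.2.** If $\mathbf c$ is uniform on $\mathsf M_n$, then
$$\frac{\log\operatorname{diam}(\mathbf c)}{\log n}\to-\Big(\frac52-\sqrt2\Big)\qquad\text{in probability.}$$

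**Proof.** Lemma 3.1 gives the upper bound. For the lower bound take $E$ and $\mu$ from Lemma 3.2. We show that each $x\in E$ is far from the support of one of the measures $\tilde\mu_{\pm1}$ of Proposition 2.1.

Write $T_k=T_{0,k}$, $\mathbf a_k=T_k(x)(1,1)^T$ and
$$T_k(x)(1,-1)^T=g_k\mathbf a_k+\mathbf e_k,\qquad\mathbf e_k\perp\mathbf a_k.$$
Then $g_0=0$, and $|\det T_k|=1$ gives $|\mathbf e_k|=2/|\mathbf a_k|$. If $k$ and $l$ are the first indices of consecutive blocks, (3.3) gives
$$|g_l-g_k|\le\frac{2\|T_{k,l}(x)\|}{|\mathbf a_k||\mathbf a_l|}\le\Lambda^{1/2}n^\varepsilon.$$
There are $O(\log n)$ blocks. Hence w.h.p., for all $x\in E$ and all $l$ in the block of $M$, we have $\|T_l(x)\|^2\le n^{4\varepsilon}(n/M)^\beta$. Since $\beta<1$ and $|\varphi_n|^2\ge u_L/\Lambda$,
$$\sum_{l\le n}\|T_l(x)\|^2\le Cn^{1+4\varepsilon},\qquad\|T_n(x)\|\le n^{3\varepsilon}|\varphi_n(x)|.\tag{3.4}$$

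Let $|y-x|\le n^{-1-8\varepsilon}$ and $U_l=T_l(x)^{-1}T_l(y)$. Then
$$U_{l+1}=T_l(x)^{-1}\operatorname{diag}(e^{i(y-x)},1)\,T_l(x)\,U_l,$$
so $\|U_{l+1}-U_l\|\le|y-x|\,\|T_l(x)\|^2\|U_l\|$. By (3.4), $U_n$ differs from the identity by $O(n^{-4\varepsilon})$. Therefore
$$|Q_{n,\lambda}(y)-Q_{n,\lambda}(x)|\le Cn^{-\varepsilon}|\varphi_n(x)|.$$
For at least one $\lambda$ we have $|Q_{n,\lambda}(x)|\ge|\varphi_n(x)|$. That polynomial has no zero within $n^{-1-8\varepsilon}$ of $x$.

Finally, $W(\mu,\mu_\lambda)\ge\int\operatorname{dist}(t,\operatorname{supp}\mu_\lambda)\,d\mu(t)$, and $t'(x)$ is bounded below near $I$. Thus
$$W(\mu,\mu_1)+W(\mu,\mu_{-1})\ge C^{-1}n^{-4\varepsilon}|E|\,n^{-1-8\varepsilon}\ge C^{-1}n^{-1-\beta-13\varepsilon}.$$
As $\varepsilon$ is arbitrary and $1+\beta=5/2-\sqrt2$, the theorem follows. □

**Remark.** The concentration in Theorem 3.1 is caused by the last few moments. By Lemma 2.3 and Proposition 2.1(1), w.h.p. the first $n-\lceil n^{1-\varepsilon^2}\rceil$ moments belong to a density which is within a factor $n^{3\varepsilon}$ of the arcsine density.
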